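# One Gradient Step First: A Short Convergence Proof for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi et al. state a descent bound for one cloud round of hierarchical federated learning in which every edge has its own aggregation frequencies. The bound needs a correction: its descent term must contain the mean number of local steps, in place of the product of the largest frequencies. We give a short proof of the corrected bound with the original constants, for $L\eta H\le 1/600$, where $H$ is the largest number of local steps. The proof follows a virtual model that takes the whole gradient step of the round first. We also determine exactly for which frequencies the uncorrected bound holds at small learning rates. On the whole learning-rate range given in the original proof, we obtain the corrected bound with an absolute factor in its third-order term. We do not know whether that factor can be removed.

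## 1 Introduction

Federated learning (FL) [1] trains a shared model on data that stay on many devices. Hierarchical federated learning (HFL) [2] places edge servers between the devices and the cloud, so that most averaging is done nearby. In the *Arena* scheme of Qi et al. [3], an agent chooses two aggregation frequencies for each edge in each cloud round. Theorem 1 of [3] bounds the expected change of the loss over such a round.

The proof in [3] applies smoothness once, at the cloud model, and then expands nested sums over edges, devices, edge rounds and local steps. However, it has two gaps. It replaces step counts by their maxima in a negative term, which makes the statement false for some frequencies. It also omits the correlation between early sampling errors and later gradients. Because of the second gap, its starting inequality cannot yield the stated constants, even for one device.

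We therefore connect the old and new cloud models by a different path. The path starts with one exact gradient step and then adds the remaining terms in time order. The proof then consists of a completed square, a triangle-inequality estimate and a scalar inequality. Our contributions are the following.

- We prove the bound with the corrected descent coefficient and the original constants for $L\eta H\le1/600$ (Theorem 1). For equal frequencies, this is exactly the inequality stated in [3].
- We show that the inequality stated in [3] holds for all small learning rates if and only if the mean step count exceeds half the product of the largest frequencies (Proposition 1).
- We cover every learning rate allowed by the condition in the proof of [3] (Theorem 2). Here we fall short of the original claim: the first two terms are those of Theorem 1, but the third-order term is multiplied by 1000.

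Section 2 describes the model and the two gaps, and Section 3 contains the main proof. Section 4 examines its scope. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Background and Motivation

### 2.1 Hierarchical Federated Learning

There are $M$ edges and $N$ devices, of which $N_j$ belong to edge $j$. Fix a cloud round $k$. Write $w=w(k)$ and $w^+=w(k+1)$, and let the positive integers $a_j=\gamma^j_{1,k}$ and $b_j=\gamma^j_{2,k}$ be the frequencies of edge $j$.

All devices start from $w$ and run SGD with learning rate $\eta>0$. Edge $j$ averages the models of its devices after every $a_j$ steps, and it does so $b_j$ times. The cloud then averages the edge models with weights $N_j/N$. This is the update rule (5) of [3]. Put

$$
H_j=a_jb_j,\qquad H=\max_jH_j,\qquad \bar H=\sum_j\frac{N_j}{N}H_j,
$$

$$
\tilde\gamma_1=\max_ja_j,\qquad \tilde\gamma_2=\max_jb_j,\qquad \Gamma=\tilde\gamma_1\tilde\gamma_2 .
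$$

Thus $\bar H\le H\le\Gamma$, with equality throughout when all edges use the same frequencies.

Expectations are conditional on the start of the round, including the chosen frequencies. Unconditional bounds follow by averaging. We study $F=\mathbb E f(w^+)-f(w)$.

For an $L$-smooth loss and unbiased stochastic gradients of variance at most $\sigma^2$, Theorem 1 of [3] states that

$$
F\le-\frac{\eta\Gamma}{2}\|\nabla f(w)\|^2+\frac{L\eta^2\Gamma\sigma^2}{2N}+T, \tag{1}
$$

where

$$
T=\frac{L^2\eta^3}{4}\,\Gamma\Big((\tilde\gamma_1-1)+\frac MN\tilde\gamma_1(\tilde\gamma_2-1)\Big)\sigma^2 .
$$

The statement does not restrict $\eta$. Its proof asks that $\eta$ be small and gives the condition

$$
L\eta H_j+\frac{L^2\eta^2}{2}\Big(a_j(a_j-1)+\tilde\gamma_1^2\,b_j(b_j-1)\Big)\le1\quad\text{for all }j. \tag{2}
$$

### 2.2 How Unequal Frequencies Affect the Bound

Take $f(x)=x^2/2$, $w=1$ and exact gradients, so that $L=1$ and $\sigma=0$. For $\eta\le1/\bar H$, Bernoulli's inequality gives

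$$
w^+=\sum_j\frac{N_j}N(1-\eta)^{H_j}\ge1-\eta\bar H\ge0 .
$$

Hence $F>-\eta\bar H$, whereas (1) claims $F\le-\eta\Gamma/2$. So (1) fails for every small $\eta$ whenever $\bar H\le\Gamma/2$. For example, two edges with frequencies $(2,1)$ and $(1,2)$ have $\bar H=2$ and $\Gamma=4$.

### 2.3 Correlation Within a Round

The argument of [3] bounds the right side of

$$
F\le\mathbb E\langle\nabla f(w),w^+-w\rangle+\frac L2\mathbb E\|w^+-w\|^2. \tag{3}
$$

Take one device with frequencies $(2,1)$, and let $f(x)=-x^2/2$ and $w=0$. Let the gradient errors $\xi^0,\xi^1$ be independent and uniform on $\{\pm\sigma\}$, with $\sigma>0$. Then $w^+=-\eta(1+\eta)\xi^0-\eta\xi^1$, and the right side of (3) equals $\eta^2\sigma^2(1+\eta+\eta^2/2)$. This exceeds the right side of (1), which is $\eta^2\sigma^2(1+\eta/2)$.

These examples show that 1) the descent coefficient has to change, and 2) the stated noise terms cannot be obtained by bounding the right side of (3).

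## 3 Proof Design

### 3.1 Assumptions and Main Bound

Let $x_i^t$ be the model that device $i$ uses in its local step $t$. The pair $(i,t)$ ranges over the set $S$ in which $0\le t<H_j$ for a device on edge $j$. This set has $N\bar H$ elements. Device $i$ is *active* at step $t$ if $(i,t)\in S$. Its stochastic gradient is then $\nabla f(x_i^t)+\xi_i^t$.

**Assumption 1**: $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption 2**: Given all steps before $t$, the errors $\xi_i^t$ of the active devices are independent, have mean zero, and have second moment at most $\sigma^2$.

These are the assumptions as the proof in [3] uses them. Independence between devices is implicit there and is what gives the factor $1/N$.

**Theorem 1.** *Under Assumptions 1 and 2, if $L\eta H\le1/600$, then*

$$
F\le-\frac{\eta\bar H}{2}\|\nabla f(w)\|^2+\frac{L\eta^2\bar H\sigma^2}{2N}+T. \tag{4}
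$$

### 3.2 A Round in Matrix Form

Replacing $(f,\eta,\sigma)$ by $(f/L,L\eta,\sigma/L)$ leaves the iterates unchanged, so from now on $L=1$. Write

$$
u=\nabla f(w),\quad g_i^t=\nabla f(x_i^t),\quad d_i^t=g_i^t-u,\quad \tau=\eta\bar H,\quad \theta=\eta H .
$$

For a random array $X$ indexed by $S$, let $|X|_S^2$ be the mean of $\mathbb E\|X_i^t\|^2$ over $S$. All second moments below are finite, by induction on $t$.

We use two $S\times S$ matrices. For device $i$ on edge $j$, write $t=\alpha a_j+\beta$ with $0\le\beta<a_j$, and set

$$
(AX)_i^t=\frac1{N_j}\sum_{i'\text{ on edge }j}\ \sum_{s<\alpha a_j}X_{i'}^s+\sum_{\alpha a_j\le s<t}X_i^s,
\qquad
(BX)_i^t=\frac1N\sum_{(i',s)\in S,\ s<t}X_{i'}^s .
$$

The local models are then $x=w-\eta A(g+\xi)$.

Both matrices are nonnegative, and their row $(i,t)$ sums to at most $t$. A column $(i',s)$ on edge $j$ sums to $H_j-1-s$ in $A$ and to at most $\bar H$ in $B$. Applying Cauchy–Schwarz in each row and summing gives

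$$
|AX|_S\le H|X|_S,\qquad |BX|_S\le H|X|_S. \tag{5}
$$

Row $(i,t)$ of $A$ has squared length

$$
v_i^t=\beta+\alpha a_j/N_j\ \ge\ t/N .
$$

The same row of $B$ has squared length at most $t/N$, and the two rows have inner product $t/N$. So this row of $A-B$ also has squared length at most $v_i^t$. By Assumption 2, distinct errors are orthogonal in expectation. Therefore

$$
\mathbb E\|\eta(P\xi)_i^t\|^2\le(\rho_i^t)^2\quad\text{for }P\in\{A,\,B,\,A-B\},\qquad \rho_i^t:=\eta\sigma\sqrt{v_i^t}. \tag{6}
$$

Put $\nu=|\rho|_S$. Summing $v_i^t$ over $S$ gives

$$
\frac{\tau\nu^2}{2}=\frac{\eta^3\sigma^2}{4N}\sum_jH_j\big(N_j(a_j-1)+a_j(b_j-1)\big)\le T. \tag{7}
$$

### 3.3 Convergence Analysis

*Proof of Theorem 1.* Define the virtual model

$$
z^t=w-\tau u-\frac\eta N\sum_{(i,s)\in S,\ s<t}(d_i^s+\xi_i^s),\qquad 0\le t\le H .
$$

It starts at $z^0=w-\tau u$ and ends at $z^H=w^+$. Let $\delta_i^t=\nabla f(z^t)-g_i^t$ and $R=(\|u\|^2+\nu^2)^{1/2}$.

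**Part 1: Descent.** Smoothness gives $f(z^0)\le f(w)-\tau(1-\tau/2)\|u\|^2$.

Both $z^t$ and $d_i^t$ are determined before step $t$, and at most $N$ devices are active. Smoothness, Assumption 2 and Cauchy–Schwarz therefore give

$$
\mathbb Ef(z^{t+1})-\mathbb Ef(z^t)\le\frac\eta N\sum_{i\text{ active}}\mathbb E\Big[-\langle\nabla f(z^t),d_i^t\rangle+\frac\eta2\|d_i^t\|^2+\frac{\eta\sigma^2}{2N}\Big].
$$

Since $\nabla f(z^t)=d_i^t+u+\delta_i^t$, the first two terms in the bracket add up to

$$
-\Big(1-\frac\eta2\Big)\|d_i^t\|^2-\langle u+\delta_i^t,d_i^t\rangle\le\frac{\|u+\delta_i^t\|^2}{4-2\eta}.
$$

Summing over $t$, we obtain

$$
F\le-\tau\Big(1-\frac\tau2\Big)\|u\|^2+\frac{\eta\tau\sigma^2}{2N}+\frac{\tau\,|u+\delta|_S^2}{4-2\eta}. \tag{8}
$$

**Part 2: Drift.** By Assumption 1, (5) and (6),

$$
|d|_S\le|x-w|_S\le\nu+\eta|Ag|_S\le\nu+\theta\big(\|u\|+|d|_S\big). \tag{9}
$$

Hence $\|u\|+|d|_S\le(\|u\|+\nu)/(1-\theta)\le\frac32R$. Next,

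$$
z-x=\eta(A-B)\xi+r,\qquad r=\eta Ag-\tau u-\eta Bd,
$$

and (5) gives $|r|_S\le2\theta(\|u\|+|d|_S)\le3\theta R$. Since $\|\delta_i^t\|\le\|z^t-x_i^t\|$, the triangle inequality and (6) yield

$$
|u+\delta|_S\le\big|\,\|u\|+\rho\,\big|_S+3\theta R=\sqrt{R^2+2\|u\|\bar\rho}+3\theta R, \tag{10}
$$

where $\bar\rho$ is the mean of $\rho$ over $S$.

**Part 3: Averaging.** We claim that $\bar\rho\le\frac{47}{48}\nu$. This gain over Cauchy–Schwarz will absorb all terms of relative size $\theta$.

Fix an edge and choose $t$ uniformly. Then $v=\beta+\alpha a_j/N_j$ is a sum of two independent variables, each uniform on an arithmetic progression starting at $0$. Each is symmetric about its mean. Each has variance at least one third of its squared mean, because $(n^2-1)/12\ge(n-1)^2/12$. So $v$ is symmetric about its mean $m$, and $\operatorname{Var}v\ge m^2/6$.

By Taylor's theorem, $\sqrt{1+y}\le1+y/2-y^2/8+y^3/16$ for $y\ge-1$. Put $y=v/m-1$. The odd powers average to zero, so the mean of $\sqrt v$ is at most $\frac{47}{48}\sqrt m$. This also holds when $m=0$. Averaging over the edges and using concavity of the square root proves the claim.

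Consequently $2\|u\|\bar\rho\le\frac{47}{48}R^2$, and (10) gives

$$
|u+\delta|_S\le\Big(\sqrt{95/48}+\tfrac1{200}\Big)R\le1.412\,R .
$$

As $\eta,\tau\le1/600$, we have $1.412^2/(4-2\eta)\le0.499$ and $1-\tau/2\ge0.999$. Thus (8) becomes

$$
F\le-\frac\tau2\|u\|^2+\frac{\eta\tau\sigma^2}{2N}+\frac{\tau\nu^2}2 ,
$$

and (7) finishes the proof. $\square$

## 4 Evaluation

Theorem 1 differs from the claim in [3] in its descent coefficient and in its range of learning rates. This section examines both differences. Nothing in it is needed for Theorem 1.

We keep $L=1$. Let $G$ be the mean of $g$ over $S$, and let $Z=\frac\eta N\sum_S\xi_i^t$, so that $w^+=w-\tau G-Z$. Errors at steps $t$ and later are orthogonal in expectation to $g_i^t$, so

$$
\mathbb E\langle g_i^t,Z\rangle=\mathbb E\langle g_i^t,\eta(B\xi)_i^t\rangle .
$$

By (6), it follows that $\mathbb E\langle G,Z\rangle\le\nu|g|_S$. Inequality (3) now gives

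$$
F\le-\tau\,\mathbb E\langle u,G\rangle+\frac{\tau^2}2\mathbb E\|G\|^2+\tau\nu|g|_S+\frac{\eta\tau\sigma^2}{2N}. \tag{11}
$$

Inequalities (5)–(7), (9) and (11) hold for every $\eta$.

### 4.1 Impact of the Frequencies

**Proposition 1.** *Fix $L$, the clusters and the frequencies. There is an $\eta_0>0$ such that Assumptions 1 and 2 imply (1) for all $\eta\le\eta_0$ if and only if $\bar H>\Gamma/2$.*

*Proof.* Section 2.2 shows necessity, and Theorem 1 covers $\bar H=\Gamma$. Suppose that $\Gamma/2<\bar H<\Gamma$. Implied constants below depend only on the clusters and frequencies.

For $\theta\le1/2$, we have $\nu=O(\eta\sigma)$, and (9) gives $|g|_S=O(\|u\|+\eta\sigma)$ and $|d|_S=O(\eta\|u\|+\eta\sigma)$. Also, $\mathbb E\langle u,G\rangle\ge\|u\|^2-\|u\|\,|d|_S$ and $\mathbb E\|G\|^2\le|g|_S^2$. So (11) gives

$$
F\le-\eta\bar H\|u\|^2+\frac{\eta^2\bar H\sigma^2}{2N}+O\big(\eta^2\|u\|^2+\eta^2\sigma\|u\|+\eta^3\sigma^2\big).
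$$

The error term is $O(\sqrt\eta)\,(\eta\|u\|^2+\eta^2\sigma^2)$. For small $\eta$, it is at most

$$
\Big(\bar H-\frac\Gamma2\Big)\eta\|u\|^2+\frac{(\Gamma-\bar H)\eta^2\sigma^2}{2N},
$$

which proves (1). $\square$

### 4.2 Impact of the Learning Rate

**Theorem 2.** *Under Assumptions 1 and 2 and condition (2), inequality (4) holds with $1000\,T$ in place of $T$.*

*Proof.* **Part 1: Reduction.** Put $Q=\tau\,\mathbb E\|G\|^2+\eta^2|Ag|_S^2$. We have

$$
-2\,\mathbb E\langle u,G\rangle=|d|_S^2-\|u\|^2-|g|_S^2,
$$

while (9) and (5) give $|d|_S^2\le\nu^2+2\theta\nu|g|_S+\eta^2|Ag|_S^2$. Substituting into (11),

$$
F\le-\frac\tau2\|u\|^2+\frac{\eta\tau\sigma^2}{2N}+\frac\tau2\Big[\nu^2+2(1+\theta)\nu|g|_S+Q-|g|_S^2\Big]. \tag{12}
$$

If $H=1$, then $A=0$, $\nu=0$ and $\tau\le1$, so the bracket is nonpositive. For $H\ge2$, we show below that

$$
\theta\le\tfrac56,\qquad Q\le\big(1-\tfrac1{280}\big)|g|_S^2. \tag{13}
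$$

Maximizing over $|g|_S$ then bounds the bracket by $\big(1+280\,(11/6)^2\big)\nu^2\le1000\,\nu^2$, and (7) gives the theorem.

**Part 2: Proof of (13).** Choose an edge whose frequencies $a,b$ satisfy $ab=H$, and put $c=a(a-1)+a^2b(b-1)$. Condition (2) gives $\theta+\eta^2c/2\le1$. Considering $b=1$ and $b\ge2$ separately, we see that

$$
c\ge H^2/2,\qquad 4c-3H(H-1)=a^2(b-2)^2+a(3b-4)\ge0 .
$$

The first inequality gives $\theta+\theta^2/4\le1$, so $\theta\le5/6$. The second gives

$$
q:=\eta^2H(H-1)/2\le\tfrac43(1-\theta).
$$

For $0\le s<H$, let $y_s=\big(\frac1N\sum_{i\text{ active}}\mathbb E\|g_i^s\|^2\big)^{1/2}$, so that $\|y\|^2=\bar H|g|_S^2$. Averaging over an edge, or over all devices, does not increase a mean square. The triangle inequality therefore gives

$$
\bar HQ\le\eta\Big(\sum_{s<H}y_s\Big)^2+\eta^2\sum_{t<H}\Big(\sum_{s<t}y_s\Big)^2 .
$$

The right side is a quadratic form in $y$. Let $\lambda$ be the Frobenius norm of its symmetric matrix. Then $Q\le\lambda|g|_S^2$, and

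$$
\lambda^2=\theta^2+2\eta^3\sum_{t<H}t^2+\eta^4\sum_{t,t'<H}\min(t,t')^2\le\theta^2+\tfrac43\theta q+\tfrac13\theta^2q .
$$

Here we used that the two sums equal $H(H-1)(2H-1)/6$ and $H(H-1)(H^2-H+1)/6$. Inserting the bound on $q$,

$$
1-\lambda^2\ge\frac{(1-\theta)(9-7\theta-4\theta^2)}9\ge\frac7{972},
$$

because both factors are positive and decreasing on $[0,5/6]$. Hence $1-\lambda\ge7/1944>1/280$. $\square$

## 5 Related Works

The closest earlier result is due to Liu et al. in [4]. Without quantization, their Theorem 1 is the equal-frequency case of (1), averaged over rounds, under a condition similar to (2). Qi et al. in [3] allow the frequencies to vary by edge. The variance count $v_i^t$ and the polarization step used in Theorem 2 both appear in their proof. Zhou and Cong in [5] use a learning-rate condition of the same shape for one level of averaging. Castiglia et al. in [6] analyze multi-level networks with workers of different speeds. Wang et al. in [7] allow non-IID data, which Assumption 2 does not cover, and bound gradients averaged over all local steps.

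Virtual iterates come from the perturbed iterate analysis of Mania et al. in [8], which Stich in [9] applies to local SGD. Koloskova et al. in [10] use virtual sequences with restarts, and Wang and Joshi in [11] write periodic averaging in matrix form. Our sequence differs from the usual device average in that the whole step $-\tau\nabla f(w)$ is moved to the front. We have not seen this choice used for the present bound. Inequality (5) is the classical Schur test.

The effects shown in Section 2 are known in other settings. Wang et al. in [12] identify the mean number of local steps as the effective step count of FedAvg, and Maziane et al. in [13] use it in a one-round descent bound. Karimireddy et al. in [14] handle the dependence between errors and later gradients at the cost of a factor of two. Part 3 of our proof sums the square roots of the accumulated variances, an idea related to the iterate-bias estimates of Glasgow et al. in [15].

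## 6 Conclusion

We have proved the one-round bound for HFL, with the necessary correction to its descent coefficient, by taking the gradient step of the round first. The hierarchy enters only through the row sums, column sums and row lengths of one matrix. The original constants hold for $L\eta H\le1/600$. On the rest of the range (2), we lose an absolute factor in the third-order term, and whether this loss is necessary remains open.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *Proc. IEEE ICC*, 2020.

[3] T. Qi, Y. Zhan, P. Li, J. Guo, and Y. Xia, "Arena: A learning-based synchronization scheme for hierarchical federated learning – Technical report," arXiv:2308.10298, 2023.

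[4] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Hierarchical federated learning with quantization: Convergence analysis and system design," arXiv:2103.14272, 2021.

[5] F. Zhou and G. Cong, "On the convergence properties of a K-step averaging stochastic gradient descent algorithm for nonconvex optimization," arXiv:1708.01012, 2017.

[6] T. Castiglia, A. Das, and S. Patterson, "Multi-level local SGD for heterogeneous hierarchical networks," arXiv:2007.13819, 2020.

[7] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022.

[8] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017.

[9] S. U. Stich, "Local SGD converges fast and communicates little," arXiv:1805.09767, 2018.

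[10] A. Koloskova et al., "Gradient descent with linearly correlated noise: Theory and applications to differential privacy," arXiv:2302.01463, 2023.

[11] J. Wang and G. Joshi, "Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms," *J. Mach. Learn. Res.*, 2021.

[12] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. NeurIPS*, 2020.

[13] Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik, "LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging," arXiv:2605.20866, 2026.

[14] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[15] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," arXiv:2111.03741, 2021.
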